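\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hy}{\mathbb{H}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the compatibility between the covariance, the codomain and the stationarity of a random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
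\maketitle

\begin{abstract}
The gap inequalities characterize the covariances of random fields with a given compact codomain, on any index set. One may ask whether an invariant covariance that passes these tests belongs to a \emph{stationary} field with that codomain. We show that this fails for the codomain $\{0,1\}$ on every non-amenable countable group, and for continuous isotropic covariances on every real hyperbolic space of dimension at least two. For any prescribed $q$, the counterexample can be taken to be the covariance of a binary field whose $q$-point distributions are all invariant. Consequently, on a countable group and for any compact codomain with at least two points, invariant means and covariances that are realizable always have a stationary realization if, and only if, the group is amenable. We also obtain, on each free group of finite rank at least two, an invariant metric that embeds isometrically in $L^1$ but does not embed so equivariantly. This answers a question of Cornulier, Stalder and Valette.
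\end{abstract}

\section{Introduction}

A random field model usually comes with three specifications: a covariance function, a set of admissible values, and an assumption of spatial homogeneity. This article examines whether they can be met at the same time.

Let $Z$ be a random field with index set $\X$ and codomain $\cE\subseteq\R$, and let
\[
\rho_Z(x,y)=\E\big(Z(x)Z(y)\big),\qquad x,y\in\X,
\]
be its non-centered covariance, called \emph{covariance} hereinafter. For compact $\cE$, \citet[Theorem 1]{EL} prove that a symmetric mapping $\rho$ is the covariance of an $\cE$-valued field if, and only if, it satisfies the \emph{gap inequalities}
\begin{equation}\label{gap}
\sum_{k,l=1}^n\lambda_{kl}\,\rho(x_k,x_l)\ \ge\ \inf_{z\in\cE^n}\ \sum_{k,l=1}^n\lambda_{kl}\,z_kz_l
\end{equation}
for all $n$, all points $x_1,\dots,x_n$ and all real matrices $[\lambda_{kl}]$. They give analogous criteria for higher-order moments. Their results extend the work of \citet{McM} and \citet{Shepp} on unit processes, i.e., fields with values in $\{-1,1\}$, and make no use of the geometry of $\X$.

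Suppose now that a group $G$ acts on $\X$ and that $\rho$ is invariant. The natural strengthening of the above theorem is that the field can be chosen stationary. For $\cE=\R$ this holds for every group, since a centered Gaussian field inherits the symmetries of its covariance. For other codomains, the known arguments average over the group. They were used by \citet[Section 4]{KLS} for point processes, by \citet[Theorem 2.10]{LM} for general random elements under abelian groups, and by \citet{GL} for random sets in $\R^d$. For the closely related problem of invariant $L^1$ distances, \citet[Proposition 2.8]{CSV} prove the corresponding statement for amenable groups. In their Remark 2.9 they record the general case as unknown, even when $\X=G$ is a non-abelian free group, and point out that a published proof is erroneous. We know of no later solution.

We show that the averaging argument marks the exact limit of this strengthening among countable groups.
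\begin{itemize}
\item On every non-amenable countable group and for every $q\ge2$, some $\{0,1\}$-valued field has invariant $q$-point distributions, yet no stationary non-negative field has the same covariance. The example can be built so that agreement at all lags up to a prescribed constant factor is also impossible (Theorem~\ref{thm:group}).
\item On every countable group containing a non-abelian free subgroup, the strengthening also fails for unit processes. The question of \citet{CSV} has a negative answer on these groups (Theorem~\ref{thm:unit} and Corollary~\ref{cor:metric}).
\item When the mean is prescribed along with the covariance, the strengthening characterizes amenability for each compact codomain with at least two points (Theorem~\ref{thm:amenable}).
\item It fails in hyperbolic spaces of dimension at least two, for a continuous covariance that depends only on distance (Theorem~\ref{thm:hyp}).
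\end{itemize}

The construction starts from a familiar obstruction \citep{Adams,BLPS}. Every forest can be oriented so that at most one edge leaves each vertex, but a stationary forest of mean degree greater than $2$ has no stationary orientation of this kind. We encode such an orientation in a binary field so that no $q$ values of the field reveal anything about it. The covariance nevertheless forces any other realization to encode an orientation too. The encoding adapts the secret sharing of \citet{Shamir} and its verifiable version based on bivariate polynomials \citep{BGW}. The remaining work is to enforce all the consistency rules of this code through a single scalar covariance.

Section~\ref{sec:background} gathers definitions and auxiliary lemmas. Sections~\ref{sec:discrete} and~\ref{sec:continuous} state the results for countable groups and hyperbolic spaces, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in Appendix~\ref{app:proofs}.

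\section{Background material}\label{sec:background}

Notation: The identity of a group is $e$. A countable group acts on itself by left multiplication, and the \emph{lag} of a pair $(x,y)$ is $x^{-1}y$.

\subsection{Definitions}

\begin{definition}[Stationarity]
Let $G$ act on $\X$. A random field $Z$ is \emph{$q$-stationary} if $(Z(gx_1),\dots,Z(gx_q))$ and $(Z(x_1),\dots,Z(x_q))$ have the same distribution for all $g\in G$ and $x_1,\dots,x_q\in\X$. It is \emph{stationary} if this holds for every $q$.
\end{definition}

A $\{0,1\}$-valued field is $q$-stationary as soon as its moments $\E(Z(x_1)\cdots Z(x_q))$ are invariant, repeated points being allowed. For countable $\X$, we also consider fields defined on a measure space of possibly infinite mass. Then $\E$ denotes the integral, and stationarity means that the image measure on $\R^\X$ is invariant.

\begin{definition}[Measured walls; \citealp{CSV}]
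A \emph{measured walls structure} on a countable set $\X$ is a Borel measure $\nu$ on the set $2^\X$ of subsets of $\X$ such that
\[
d_\nu(x,y)=\int|\one_A(x)-\one_A(y)|\,\nu({\rm d}A)<\infty,\qquad x,y\in\X.
\]
\end{definition}

The kernels $d_\nu$ are exactly those of the form $\|f(x)-f(y)\|_1$, where $f$ maps $\X$ to an $L^1$ space. If $G$ acts on $\X$, one can choose $\nu$ invariant if, and only if, one can choose $f$ equivariant for an isometric action of $G$ on an $L^1$ space \citep[Propositions 2.6 and 2.8]{CSV}.

In the next three definitions, $G$ is a countable group and $S=S^{-1}$ is a finite subset of $G\smallsetminus\{e\}$.

\begin{definition}[$S$-forest]
An \emph{$S$-forest} is a graph without cycles whose vertex set $V$ is a subset of $G$ and whose edges have the form $\{x,xg\}$ with $g\in S$. We put $\deg(x)=0$ for $x\notin V$. A random $S$-forest is \emph{stationary} if its distribution is invariant under $G$.
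\end{definition}

Fix integers $q\ge2$, $D\ge1$ and $N\ge2q+1$, and a prime field $\F$ with more than $N$ elements. For $i=1,\dots,N$, let
\[
\ell_i(s,t)=1+is+i^2t\in\F[s,t].
\]
The $N$ lines $\{\ell_i=0\}$ avoid the origin, any two of them meet in one point, and no three are concurrent. The \emph{restriction} of a polynomial to line $i$ is its residue modulo $\ell_i$, viewed as a polynomial in one variable.

\begin{definition}[Record]\label{def:record}
A \emph{record} consists of
\begin{itemize}
\item a set $P\subseteq S$ of at most $D$ elements, called its \emph{ports};
\item polynomials $f_g\in\F[s,t]$ of degree at most $q$, for $g\in S$;
\item polynomials $A_{gh},B_{gh}$ of degree at most $2q-1$, for distinct $g,h\in S$, such that
\begin{equation}\label{record}
f_gf_h=sA_{gh}+tB_{gh}.
\end{equation}
\end{itemize}
The record \emph{points along $g$} if $f_g(0,0)\ne0$. By \eqref{record}, it points along at most one element of $S$. It is \emph{$g$-linked} to a second record, written with primes, if $g\in P$, $g^{-1}\in P'$ and $f_g+f'_{g^{-1}}=1$.
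\end{definition}

\begin{definition}[Labels and bonds]\label{def:label}
The $i$-th \emph{label} of a record consists of the index $i$, the set $P$, and the restrictions of all its polynomials to line $i$. Let $I$ be the finite set of all labels of all records, and let $P(\tau)$ be the set of ports of $\tau\in I$.

Two distinct labels are \emph{compatible} if they are labels of a common record. A \emph{clique} is a set of pairwise compatible labels; it has at most $N$ elements, all with the same ports. A label $\tau$ is \emph{$g$-linked} to $\sigma$ if some record with label $\tau$ is $g$-linked to some record with label $\sigma$. The set of \emph{bonds} is
\[
\cB=\{(\tau,g,\sigma)\in I\times S\times I:\ \tau\ne\sigma,\ \tau\text{ is $g$-linked to }\sigma\}.
\]
It is stable under the \emph{reversal} $(\tau,g,\sigma)\mapsto(\sigma,g^{-1},\tau)$.
\end{definition}

\subsection{Properties}

Suppose that $\varphi(x,y)\ge0$ depends equivariantly on a stationary field or forest on a countable group. Then $\E\varphi(e,x)=\E\varphi(x^{-1},e)$, and summing over $x$ gives the mass transport principle \citep{BLPS}:
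\begin{equation}\label{mtp}
\E\sum_{x\in G}\varphi(e,x)=\E\sum_{x\in G}\varphi(x,e).
\end{equation}
The underlying measure need not be finite.

The first two lemmas contain all that we use of non-amenability. The former relies on the device of \citet{PSN}, which is to percolate along a high convolution power. The latter follows the proof of Theorem~5.1 in \citet{ABGK}.

\begin{lemma}\label{lem:forest}
Let $G$ be finitely generated and non-amenable, and let $D\ge4$ be an integer. For some finite symmetric $S\subset G\smallsetminus\{e\}$, there is a stationary $S$-forest with vertex set $G$ and degrees at most $D$ such that $\E\deg(e)\ge D/16$. Moreover, the probability $\pi(h)$ that $e$ and $h$ lie in the same tree is square summable in $h$.
\end{lemma}

Let $G_0$ be the set of elements of $G$ whose centralizer has finite index. It is a subgroup of $G$.

\begin{lemma}\label{lem:generic}
Let $G$ be finitely generated and non-amenable. Then $G_0$ has infinite index, and for every $\varepsilon>0$ there is a random element $a$ of $G$ such that
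\begin{enumerate}
\item $\P(a\in xHy)\le\varepsilon$ for all $x,y\in G$ and all subgroups $H$ of infinite index;
\item $\P(axa=y)\le\varepsilon$ for all $x,y\in G$.
\end{enumerate}
\end{lemma}

The next two lemmas say that $2q+1$ labels determine where a record points, whereas $q$ labels conceal it.

\begin{lemma}\label{lem:decode}
A clique with at least $2q+1$ elements consists of labels of a unique record. Let $C,C'$ be two such cliques, and suppose that $\tau$ is $g$-linked to $\sigma$ for all $\tau\in C$ and $\sigma\in C'$ with $\tau\ne\sigma$. Then the record of $C$ points along $g$, or the record of $C'$ points along $g^{-1}$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Consider a stationary $S$-forest with vertex set $V$ and degrees at most $D$. One can attach a random record to each $x\in V$ so that the following holds, where $X_\tau(x)$ is the indicator that $x\in V$ and that $\tau$ is a label of the record at $x$.
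\begin{enumerate}
\item The ports at $x$ are the elements $g$ such that $\{x,xg\}$ is an edge. For each of them, the record at $x$ is $g$-linked to the record at $xg$.
\item For all $\tau_1,\dots,\tau_q\in I$ and $x_1,\dots,x_q\in G$, the moment $\E\big(X_{\tau_1}(gx_1)\cdots X_{\tau_q}(gx_q)\big)$ does not depend on $g\in G$.
\end{enumerate}
In particular,
\begin{equation}\label{counts}
\sum_{\tau\in I}\E X_\tau(e)=N\,\P(e\in V),\qquad
\sum_{(\tau,g,\sigma)\in\cB}\E\big(X_\tau(e)X_\sigma(g)\big)\ge N(N-1)\,\E\deg(e).
\end{equation}
\end{lemma}

\section{Stationary realizations in a discrete setting}\label{sec:discrete}

In this section, $G$ is a countable group and $\X=G$.

\subsection{Non-centered covariance functions}

\begin{theorem}\label{thm:group}
Let $G$ be non-amenable, $q\ge2$ and $L\ge1$. There is a $q$-stationary random field $Z$ on $G$ with values in $\{0,1\}$ such that no stationary field $Y$ with values in $[0,\infty)$ satisfies
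\begin{equation}\label{factor}
L^{-1}\rho_Z(x,y)\le\rho_Y(x,y)\le L\,\rho_Z(x,y),\qquad x,y\in\X.
\end{equation}
This remains true if $Y$ may be defined on a measure space of infinite mass.
\end{theorem}

\begin{remark}
The mapping $\rho_Z$ is invariant and satisfies \eqref{gap} for every codomain with $\{0,1\}\subseteq\cE\subseteq[0,\infty)$. One example thus serves for indicators, proportions, counts and non-negative variables. Theorem~\ref{thm:group} also shows that no constant factor depending only on the group can repair the conclusion.
\end{remark}

\subsection{Semivariograms of unit processes}

For a unit process $U$, put $\Delta(x,y)=\P(U(x)\ne U(y))$. Its covariance is $1-2\Delta$ and, if its mean is constant, its semivariogram is $2\Delta$. These functions do not determine the mean, so unit processes call for an additional construction.

\begin{theorem}\label{thm:unit}
Suppose that $G$ contains a non-abelian free subgroup, and let $q\ge2$. There is a $q$-stationary unit process $U$ on $G$ such that $\Delta\ne d_\nu$ for every invariant measured walls structure $\nu$. In particular, no stationary field with values in $[-1,1]$ has the covariance of $U$.
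\end{theorem}

The kernel $\Delta(x,y)=\frac12\E|U(x)-U(y)|$ is invariant and embeds in $L^1$. Hence the implication left open in \citet[Remark 2.9]{CSV} is false. Although $\Delta$ is only a pseudometric, it can be perturbed into a metric.

\begin{corollary}\label{cor:metric}
A free group $G$ of finite rank at least $2$ has a left-invariant metric, bi-Lipschitz equivalent to the word metric, that embeds isometrically in $L^1$ but has no equivariant isometric embedding in an $L^1$ space with an isometric action of $G$.
\end{corollary}

\subsection{General codomains and higher-order moments}

\begin{theorem}\label{thm:amenable}
Let $\cE$ be a compact subset of $\R$ with at least two points, and let $q\ge2$. The following assertions are equivalent.
\begin{enumerate}
\item The countable group $G$ is amenable.
\item Every $\cE$-valued field on $G$ with constant mean and invariant covariance shares its mean and covariance with a stationary $\cE$-valued field.
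\item Every $q$-stationary $\cE$-valued field on $G$ shares its mean and covariance with a stationary $\cE$-valued field.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\cC_q$ be the set of pairs (mean, covariance) of $q$-stationary $\cE$-valued fields, and $\cC_\infty$ the corresponding set for stationary fields. By weak compactness, $\bigcap_q\cC_q=\cC_\infty$. Theorem~\ref{thm:amenable} says that the decreasing sequence $(\cC_q)_{q\ge2}$ either starts at its limit or never reaches it. On a non-amenable group, it is therefore not enough to supplement the covariance with invariant moments up to a fixed order and to check that these are jointly realizable.
\end{remark}

\section{Stationary realizations in a continuous setting}\label{sec:continuous}

Let $\X=\Hy^d$ be the real hyperbolic space and $G$ its full isometry group. Stationarity now includes isotropy, and an invariant covariance is a function of the distance alone.

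\begin{theorem}\label{thm:hyp}
Let $d\ge2$, $q\ge2$ and $L\ge1$. There is a random closed subset of $\Hy^d$, made of disjoint closed balls of one fixed radius, whose indicator $Z$ has the following properties.
\begin{enumerate}
\item $Z$ is $q$-stationary, and $\rho_Z$ is a continuous function of the distance.
\item No jointly measurable stationary random field $Y$ with values in $[0,\infty)$ satisfies \eqref{factor}.
\end{enumerate}
\end{theorem}

A field with a continuous covariance has a jointly measurable modification. Hence no stationary non-negative random field, measurable or not, has covariance exactly $\rho_Z$.

\begin{remark}
Nothing of the kind happens in $\R^d$ or on a sphere. Let $\rho$ be a continuous function of the Euclidean distance that is the covariance of a binary field. The Markov--Kakutani theorem provides a translation-invariant binary field with covariance $\rho$. Its finite-dimensional distributions depend continuously on the points, so they can be averaged over the orthogonal group. On a sphere, the second step suffices.
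\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

For a compact codomain, the gap inequalities decide whether a covariance is realizable regardless of the index set. Whether they also decide stationary realizability depends on that set. For the codomain $\{0,1\}$, they do so on a countable group exactly when it is amenable. For continuous isotropic covariances with that codomain, they do so on Euclidean spaces and spheres, but not on hyperbolic spaces.

Our results have two limitations. First, for unit processes with unprescribed mean, Theorem~\ref{thm:unit} needs a free subgroup, and we do not know whether non-amenability suffices. Second, the proofs exploit lags at which the covariance vanishes, and \eqref{factor} preserves these zeros. They do not tell whether standard parametric models on $\Hy^d$ exhibit the same behavior.

\appendix
\section{Proofs}\label{app:proofs}

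\begin{proof}[Proof of Lemma~\ref{lem:forest}]
By the theorem of \citet{Kesten}, the transition operator of a simple random walk on $G$ has norm less than $1$ on $\ell^2(G)$. A convolution power of its step distribution is thus a symmetric, finitely supported probability measure $\mu$ whose operator has norm at most $1/D$. Consequently
\[
\mu^{*n}(h)\le\|\mu^{*n}\|_2\le D^{-n},\qquad h\in G,\ n\ge0.
\]
Let $S$ be the support of $\mu$ with $e$ removed. Open the edges $\{x,y\}$, $x\ne y$, independently with probabilities $\frac D8\mu(x^{-1}y)$. Then delete simultaneously every open edge that lies on an open cycle or has an endpoint with more than $D$ open edges. What remains is a stationary $S$-forest with degrees at most $D$. Summing over paths gives $\pi\le\sum_{n\ge0}(D/8)^n\mu^{*n}$, which belongs to $\ell^2(G)$.

Given that $\{e,g\}$ is open, it lies on an open cycle with probability at most $\sum_{n\ge2}8^{-n}=1/56$. By Markov's inequality, each endpoint has $D$ or more other open edges with probability at most $1/8$. The edge therefore survives with probability at least $2/3$, and
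\[
\E\deg(e)\ge\frac23\cdot\frac D8\,(1-\mu(e))\ge\frac D{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
If $G_0$ had finite index, it would be finitely generated. The elements of $G_0$ commuting with all its generators would then form an abelian subgroup of finite index in $G$, contrary to non-amenability.

Let $(R_n)$ be a lazy simple random walk on $G$. By \citet[Theorems 1.11 and 1.12]{Tointon}, $\P(R_n\in xH)\to1/[G:H]$ uniformly over all $x\in G$ and all subgroups $H$. A set $xHy$ is a left coset of a conjugate of $H$. Given $\eta>0$, we can thus fix $n$ such that $\P(R_j\in xHy)\le\eta$ for all $j\ge n$, all $x,y$, and all $H$ of infinite index. Let $a=R_{nJ}$, with $J$ independent of the walk and uniform on $\{1,\dots,k\}$. The first assertion holds if $\eta\le\varepsilon$.

Fix $x,y$, and let $E_j$ be the event $\{R_{nj}\,x\,R_{nj}=y\}$. For $i<j$, the elements $b=R_{ni}$ and $w=b^{-1}R_{nj}$ are independent. On $E_i\cap E_j$ we have $bxb=bwxbw$, that is,
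\[
(xb)^{-1}w\,(xb)=w^{-1}.
\]
The probability that $w\in G_0$ is at most $\eta$. For a given $w\notin G_0$, this equation confines $xb$ to at most one coset of the centralizer of $w$, which has infinite index. Hence $\P(E_i\cap E_j)\le2\eta$, and
\[
\P(axa=y)^2\le\E\Big[\Big(\frac1k\sum_{j=1}^k\one_{E_j}\Big)^2\Big]\le\frac1k+2\eta.
\]
It remains to take $k$ large and $\eta$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
We use the following interpolation fact \citep[cf.][]{CY}. Suppose that polynomials of degree at most $k$ are given on at least $k+2$ of our lines and agree at the intersection points. Then they are the restrictions of a unique polynomial of degree at most $k$.

To see this, select $k+2$ of the lines. For any two of them, the product of the other $k$ forms $\ell_i$ is non-zero at their intersection and vanishes at all other intersections of selected lines. Some polynomial of degree at most $k$ therefore takes the prescribed values at all these points. It agrees with the given polynomial at $k+1$ points of each selected line, hence identically on that line. The same then follows for every remaining line, which meets the selected ones in $k+2$ points. Uniqueness holds because a non-zero polynomial of degree at most $k$ is divisible by at most $k$ of the $\ell_i$.

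The labels of a clique lie on distinct lines and agree at the intersections. If there are at least $2q+1$ of them, the fact above, with $k=q$ and $k=2q-1$, yields unique polynomials $f_g,A_{gh},B_{gh}$ with these restrictions. The polynomial $f_gf_h-sA_{gh}-tB_{gh}$ has degree at most $2q$ and is divisible by $2q+1$ of the $\ell_i$. It is therefore zero, and we have a record.

For the second assertion, consider $f_g+f'_{g^{-1}}-1$, which has degree at most $q$. On each line of $C$ it vanishes at the intersections with the other lines of $C'$, of which there are at least $2q\ge q+1$. Its restriction to each line of $C$ is thus zero, and so is the polynomial itself. Hence $f_g(0,0)$ and $f'_{g^{-1}}(0,0)$ cannot both vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
First fix a forest and an orientation with at most one edge leaving each vertex. For $x\in V$ and $g\in S$, let $\theta_{x,g}=1$ if $\{x,xg\}$ is an edge directed away from $x$, and $\theta_{x,g}=0$ otherwise.

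Choose $f_{x,g}$ uniformly among the polynomials of degree at most $q$ with value $\theta_{x,g}$ at the origin. The choices are independent, except that $f_{xg,g^{-1}}=1-f_{x,g}$ on every edge. For $g\ne h$, the product $f_{x,g}f_{x,h}$ vanishes at the origin, so \eqref{record} has solutions of degree at most $2q-1$. Given all the $f_{x,g}$, choose these solutions uniformly and independently. With the ports prescribed by the forest, we obtain records satisfying the first assertion.

Let $J\subseteq\{1,\dots,N\}$ have $q$ elements. We claim that the joint distribution of all the labels with index in $J$, at all vertices, does not depend on the orientation. Put $\ell=\prod_{i\in J}\ell_i$, which has degree $q$ and equals $1$ at the origin. For a second orientation $\tilde\theta$, the polynomials
\[
\tilde f_{x,g}=f_{x,g}+(\tilde\theta_{x,g}-\theta_{x,g})\,\ell
\]
have the distribution required for $\tilde\theta$. For $g\neq h$, the difference $\tilde f_{x,g}\tilde f_{x,h}-f_{x,g}f_{x,h}$ is divisible by $\ell$, has degree at most $2q$ and vanishes at the origin. It can be written $\ell\,(sA_0+tB_0)$, where $A_0,B_0$ have degree at most $q-1$ and are chosen as functions of $f_{x,g},f_{x,h}$. The translation $(A,B)\mapsto(A+\ell A_0,B+\ell B_0)$ is a bijection between the two solution sets of \eqref{record}. We have coupled the two constructions so that all polynomials agree modulo $\ell$, which proves the claim.

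For the random forest, enumerate $G$, root each tree at its first vertex, and direct all edges towards the roots. The construction above commutes with translations of the \emph{oriented} forest. By the claim, the conditional distribution of the labels with index in $J$ commutes with translations of the \emph{unoriented} forest. These labels therefore form a stationary process. Any $q$ labels $\tau_1,\dots,\tau_q$ have their indices in some such $J$, which gives the second assertion.

Finally, each record has $N$ labels, and two $g$-linked records provide at least $N(N-1)$ bonds. This gives \eqref{counts}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
The group $G$ has a finitely generated non-amenable subgroup. A $q$-stationary field on a subgroup extends to a $q$-stationary field on $G$ by placing independent copies on the left cosets. A stationary field on $G$ restricts to a stationary field on the subgroup. We may therefore assume that $G$ is finitely generated.

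Choose an integer $D>(384L^2)^2$, and take $S$, the forest and $\pi$ from Lemma~\ref{lem:forest}. Put $N=2qD$, and let $I$ and $\cB$ be as in Definition~\ref{def:label}.

\medskip\noindent\textbf{Step 1: positions and forbidden lags.}
A label $\tau$ at a vertex $x$ will be displayed at the point $xa_\tau$, for elements $a_\tau\in G$ to be chosen. Let $F$ consist of the following lags:
\begin{itemize}
\item[(a)] $a_\tau^{-1}a_\sigma$, where $\tau\ne\sigma$ are not compatible;
\item[(b)] $a_\tau^{-1}ga_\sigma$, where $\tau\ne\sigma$, $g\in P(\tau)$, $g^{-1}\in P(\sigma)$, and $\tau$ is not $g$-linked to $\sigma$;
\item[(c)] $a_\sigma^{-1}g^{-1}a_\tau a_{\tau'}^{-1}g'a_{\sigma'}$, where $g,g'\in S$, $\tau\ne\tau'$, and $\sigma,\sigma'\notin\{\tau,\tau'\}$.
\end{itemize}
Consider the words $a_\kappa a_{\kappa'}^{-1}$ with $\kappa\ne\kappa'$ in $I$, together with the words $a_\kappa\,h\,a_{\kappa'}^{-1}$ with $\kappa,\kappa'\in I$ and $h$ one of the expressions above. In cases (a) and (b), omit $(\kappa,\kappa')=(\tau,\sigma)$. The number $M$ of these words does not depend on the values of the $a_\tau$. The set
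\[
K=\{h\in G:\ \pi(h)>1/(128M)\}
\]
is finite and contains $e$. We show that the $a_\tau$ can be chosen so that no word has its value in $K$.

Take the $a_\tau$ to be independent copies of the element in Lemma~\ref{lem:generic}. We check that each word takes any given value with probability at most $2\varepsilon$. If some variable occurs exactly once, condition on the others and apply the first assertion of that lemma with $H=\{e\}$. Only two possibilities remain.
\begin{itemize}
\item In cases (a) and (b), $(\kappa,\kappa')=(\sigma,\tau)$. The word is $a_\sigma(a_\tau^{-1}g)a_\sigma a_\tau^{-1}$, with $g=e$ in case (a). Condition on $a_\tau$ and apply the second assertion of the lemma.
\item In case (c), $\sigma=\sigma'$ and $\{\kappa,\kappa'\}=\{\tau,\tau'\}$. The word is $a_\kappa(a_\sigma^{-1}ba_\sigma)a_{\kappa'}^{-1}$ with $b=g^{-1}a_\tau a_{\tau'}^{-1}g'$. We have $\P(b\in G_0)\le\varepsilon$. Given $a_\tau,a_{\tau'}$ with $b\notin G_0$, prescribing the value of the word confines $a_\sigma$ to at most one coset of the centralizer of $b$. This has probability at most $\varepsilon$.
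\end{itemize}
If $2\varepsilon M|K|<1$, a suitable choice therefore exists. Fix it, and let $Q\subset G\smallsetminus K$ be the set of values of the words.

\medskip\noindent\textbf{Step 2: the binary field.}
Keep each tree of the forest independently with probability $u=1/(128M)$, and let $V_0$ be the set of kept vertices. Let $V=\{x\in V_0:\ xQ\cap V_0=\emptyset\}$. Then
\[
\P(e\in V_0\smallsetminus V)\le\sum_{h\in Q}\big(u\,\pi(h)+u^2\big)\le\frac u{64}.
\]
The forest induced on $V$ is stationary. Each removed vertex had at most $D$ edges, so \eqref{mtp} shows that this forest satisfies
\[
\E\deg(e)\ge\frac{uD}{16}-2D\,\frac u{64}=\frac{uD}{32}.
\]
Apply Lemma~\ref{lem:hide} to it, and define
\[
Z(y)=\sum_{\tau\in I}X_\tau(ya_\tau^{-1}),\qquad y\in G.
\]
No two vertices of $V$ have their lag in $Q$. As $a_\kappa a_{\kappa'}^{-1}\in Q$ for $\kappa\ne\kappa'$, the sum has at most one non-zero term. Thus $Z$ is $\{0,1\}$-valued. Expanding its moments and using Lemma~\ref{lem:hide} shows that it is $q$-stationary.

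Next,
\begin{equation}\label{zeros}
\rho_Z(e,h)=0,\qquad h\in F.
\end{equation}
Indeed, suppose that $X_\kappa(x)=X_{\kappa'}(x')=1$ and that the lag of $(xa_\kappa,x'a_{\kappa'})$ is $h\in F$. Then $x^{-1}x'=a_\kappa ha_{\kappa'}^{-1}$ is not in $Q$, so we are in an omitted case. In case (a), $\tau$ and $\sigma$ are then labels at the same vertex, hence compatible. In case (b), they are labels at the ends of the edge $\{x,xg\}$, hence $g$-linked. Both conclusions contradict the definition of $F$.

For a covariance $\rho$, put
\[
\Phi(\rho)=\sum_{(\tau,g,\sigma)\in\cB}\rho(a_\tau,ga_\sigma).
\]
By \eqref{counts}, $0<\rho_Z(e,e)\le Nu$ and $\Phi(\rho_Z)\ge N(N-1)uD/32$. Therefore
\begin{equation}\label{lower}
\Phi(\rho_Z)\ge\frac{ND}{64}\,\rho_Z(e,e).
\end{equation}

\medskip\noindent\textbf{Step 3: an inequality for stationary fields.}
Let $Y\ge0$ be stationary and square integrable, on a measure space of any mass, with $\rho_Y(e,h)=0$ for $h\in F$. We prove that
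\begin{equation}\label{upper}
\Phi(\rho_Y)\le6N\sqrt D\,\rho_Y(e,e).
\end{equation}
Outside a null set, $W=\{y:Y(y)>0\}$ contains no pair with lag in $F$. Define
\[
C(x)=\{\tau\in I:\ xa_\tau\in W,\text{ and }xga_\sigma\in W\text{ for some }(\tau,g,\sigma)\in\cB\},
\]
\[
w(x)=\sum_{\tau\in C(x)}Y(xa_\tau),\qquad v(x)=\sum_{\tau\in C(x)}Y(xa_\tau)^2.
\]
By (a), $C(x)$ is a clique. By the Cauchy--Schwarz inequality, $w(x)^2\le|C(x)|\,v(x)$.

For a given $y$, at most three labels $\tau$ satisfy $\tau\in C(ya_\tau^{-1})$. To see this, choose for each of them a bond $(\tau,g_\tau,\sigma_\tau)$ with $ya_\tau^{-1}g_\tau a_{\sigma_\tau}\in W$. For two such labels $\tau\ne\tau'$, the lag between these two points of $W$ is of type (c) unless $\sigma_\tau=\tau'$ or $\sigma_{\tau'}=\tau$. If there are $k$ such labels, it follows that $\binom k2\le k$, so $k\le3$. Stationarity now gives
\begin{equation}\label{three}
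\E v(e)=\sum_{\tau\in I}\E\big(Y(e)^2\,\one\{\tau\in C(a_\tau^{-1})\}\big)\le3\rho_Y(e,e).
\end{equation}

Write $x\sim xg$ if $C(x)$ and $C(xg)$ are non-empty, $g$ is a port of the former, and $g^{-1}$ is a port of the latter. This defines a graph with degrees at most $D$. Since $\cB$ is stable under reversal,
\[
\Phi(\rho_Y)\le\E\sum_{x\sim e}w(e)\,w(x).
\]
Call $x$ \emph{large} if $|C(x)|\ge2q+1$. Write $x\to xg$ if $x$ is large and the record of $C(x)$ points along $g$. Each $x$ has at most one such target. For $x\sim x'$, put
\[
\varphi(x,x')=\frac N2\,v(x)\Big(\sqrt D\,\one\{x\to x'\}+\frac1{\sqrt D}\Big),
\]
and put $\varphi(x,x')=0$ otherwise. Then $\sum_{x'}\varphi(x,x')\le N\sqrt D\,v(x)$. We claim that
\[
w(x)\,w(x')\le\varphi(x,x')+\varphi(x',x)\qquad\text{whenever }x\sim x'.
\]
If one of the two vertices is not large, its clique has at most $2q=N/D$ elements. Then $w(x)w(x')\le ND^{-1/2}\sqrt{v(x)v(x')}$, which suffices. If both are large, (b) and Lemma~\ref{lem:decode} show that $x\to x'$ or $x'\to x$. In the first case, say,
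\[
w(x)\,w(x')\le N\sqrt{v(x)v(x')}\le\frac N2\Big(\sqrt D\,v(x)+\frac{v(x')}{\sqrt D}\Big).
\]
This proves the claim. By \eqref{mtp}, $\Phi(\rho_Y)\le2N\sqrt D\,\E v(e)$, and \eqref{three} yields \eqref{upper}.

\medskip\noindent\textbf{Step 4: conclusion.}
If $Y$ satisfied \eqref{factor}, Step 3 would apply to it by \eqref{zeros}. Then \eqref{lower} and \eqref{upper} would give $ND/(64L)\le6LN\sqrt D$, that is, $\sqrt D\le384L^2$. This contradicts the choice of $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
The group $G$ contains a free group of rank $3$, which we write as $G'=H*\langle b\rangle$ with $H$ free of rank $2$. Take $Z$ on $H$ from Theorem~\ref{thm:group} with $L=1$, and extend it to $G'$ by independent copies on the left cosets of $H$.

Consider the graph with vertex set $G'/H$ in which each $x\in G'$ defines an edge joining $xH$ to $xbH$. It is a tree, namely the Bass--Serre tree of $G'$ viewed as an HNN extension of $H$ over the trivial subgroup. Give the vertex $H$ an independent uniform sign, and let the sign change across the edge $x$ exactly when $Z(x)=1$. Let $U(x)$ be the sign of $xH$.

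The distribution of $(U(x_1),\dots,U(x_q))$ is invariant under a global change of sign. It is determined by the distribution of $Z$ on the edges of the subtree spanned by $x_1H,\dots,x_qH$. This subtree has degrees at most $q$. The edges belonging to one coset of $H$ share a vertex, so the subtree uses at most $q$ edges from each coset. The independence of the copies and their $q$-stationarity imply that $U$ is $q$-stationary on $G'$. Extend it to $G$ by independent copies.

Let $\nu$ be any measured walls structure on $G$ with $d_\nu=\Delta$. On the measure space $(2^G,\nu)$, define
\[
Y(h)(A)=|\one_A(h)-\one_A(hb)|,\qquad h\in H.
\]
Since $\Delta(e,h)=0$ for $h\in H$, we have $\one_A(h)=\one_A(e)$ for almost every $A$. The identity $2|i-j|\,|i-k|=|i-j|+|i-k|-|j-k|$, valid on $\{0,1\}^3$, then gives
\[
2\int Y(h)Y(h')\,{\rm d}\nu=\Delta(e,hb)+\Delta(e,h'b)-\Delta(hb,h'b),\qquad h,h'\in H.
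\]
Thus $\rho_Y$ is the same for all such $\nu$. When $\nu$ is the distribution of the set $\{U=1\}$, the field $Y$ is distributed as $Z$ on $H$. Hence $\rho_Y=\rho_Z$ in every case. If $\nu$ were invariant, $Y$ would be stationary on $H$, contradicting Theorem~\ref{thm:group}.

Finally, a stationary $[-1,1]$-valued field $U'$ with the covariance of $U$ satisfies $\E U'(x)^2=1$, so it is a unit process. The distribution of $\{U'=1\}$ would then be an invariant $\nu$ with $d_\nu=\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
The word metric $d_0$ of a free basis is a tree metric, so it embeds in $L^1$. With $\Delta$ from Theorem~\ref{thm:unit}, each $\Delta+d_0/n$ is an invariant metric that embeds in $L^1$ and is bi-Lipschitz equivalent to $d_0$.

Suppose that $\Delta+d_0/n=d_{\nu_n}$ with $\nu_n$ invariant, for every $n\ge1$. The locally compact space $2^G\smallsetminus\{\emptyset,G\}$ is covered by the countably many compact open sets $\{A:\one_A(x)\ne\one_A(y)\}$. The $\nu_n$-measure of such a set tends to $\Delta(x,y)$. A subsequence of $(\nu_n)$ therefore converges vaguely on this space to an invariant measure $\nu$ with $d_\nu=\Delta$, which is impossible. So some $\Delta+d_0/n$ comes from no invariant structure. By Proposition~2.8 of \citet{CSV}, it has no equivariant embedding.
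\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amenable}]
The probability measures on $\cE^G$ with a given realizable mean and covariance form a non-empty, convex, weakly compact set. If these moments are invariant, $G$ acts on this set by continuous affine maps. When $G$ is amenable, the action has a fixed point \citep{Day}. Hence the first assertion implies the second, which clearly implies the third.

If $G$ is not amenable, take $Z$ from Theorem~\ref{thm:group} with $L=1$, and let $\alpha=\min\cE$ and $\alpha'=\max\cE$. The field $\alpha+(\alpha'-\alpha)Z$ is $q$-stationary and $\cE$-valued. If a stationary $\cE$-valued field $Y'$ had the same mean and covariance, then $(Y'-\alpha)/(\alpha'-\alpha)$ would be stationary and non-negative with covariance $\rho_Z$. This is impossible, so the third assertion fails.
\end{proof}

\medskip
For Theorem~\ref{thm:hyp}, labels must be recovered from distances alone. We use the principle that a generic configuration is determined by its unlabelled distances, established for Euclidean space by \citet{BK}, and prove the version we need.

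Represent $\Hy^d$ as a hyperboloid in $\R^{d+1}$. Then $\cosh\dist(y,y')=[y,y']$ for a non-degenerate bilinear form, and isometries are linear. Let $\Gamma$ be a discrete torsion-free group of isometries with compact quotient \citep{Borel}. It is finitely generated and non-amenable. Fix $o\in\Hy^d$ and $r>0$ with $\dist(o,go)\ge20r$ for all $g\in\Gamma\smallsetminus\{e\}$.

Let $I$ and $\cB$ be as in Definition~\ref{def:label}, for some $S\subset\Gamma$ and some $q,D,N$. Choose points $a_\tau$, $\tau\in I$, in the open ball of center $o$ and radius $r$, \emph{generically} in the following sense. Consider polynomials in their coordinates with coefficients in the countable field generated by the matrix entries of $\Gamma$. Any such polynomial that vanishes at $(a_\tau)$ must vanish on all of $(\Hy^d)^I$. Almost every choice is generic, since the zero set of a non-zero real analytic function is negligible.

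A triple $(\tau,g,\sigma)\in I\times\Gamma\times I$ has \emph{length} $\dist(a_\tau,ga_\sigma)$. Call it \emph{admissible} in the following cases:
\begin{itemize}
\item $g=e$, and $\tau,\sigma$ are equal or compatible;
\item $g\ne e$, $g\notin P(\tau)$ and $g^{-1}\notin P(\sigma)$;
\item $\tau$ is $g$-linked to $\sigma$.
\end{itemize}
Reversal preserves length and admissibility. Let $\cD$ be the set of lengths of admissible triples. It is locally finite and disjoint from $[2r,18r]$. Call a finite subset of $\Hy^d$ \emph{exact} if all its distances are in $\cD$. An exact set splits into \emph{clusters}, the classes of the relation $\dist<2r$. Put
\[
m=\max\{2q+1,\ 2(d+1)(d+2)+2\}.
\]

\begin{lemma}\label{lem:rigid}
With the above notation, the following holds.
\begin{enumerate}
\item If $\tau\ne\sigma$, the only triples with the same length as $(\tau,g,\sigma)$ are itself and its reversal.
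\item In an exact set, a cluster with at least $m$ points equals $\{\xi a_\tau:\tau\in C\}$ for a unique clique $C$ and a unique isometry $\xi$. In particular, it has at most $N$ points.
\item If $(C,\xi)$ and $(C',\xi')$ describe two such clusters of an exact set, then $g=\xi^{-1}\xi'$ belongs to $\Gamma$. Moreover, $(\tau,g,\sigma)$ is admissible for all $\tau\in C$ and $\sigma\in C'$ with $\tau\ne\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
\textit{Assertion 1.} By genericity, an equality $[a_\tau,ga_\sigma]=[a_{\tau'},g'a_{\sigma'}]$ persists when the points move freely in $\Hy^d$. The left side depends on both $a_\tau$ and $a_\sigma$, so $\{\tau',\sigma'\}=\{\tau,\sigma\}$. Since $\Hy^d$ spans $\R^{d+1}$, we get $g'=g$ or $g'=g^{-1}$, according to the order of the labels.

\textit{Assertion 2.} Let the cluster have $n\ge m$ points. The distance between two of them equals $\dist(a_\tau,a_\sigma)$ for a unique pair $\{\tau,\sigma\}$ of compatible labels. Call this pair their \emph{edge}, and view it as an edge of a graph on $I$.

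Take $d+2$ points of the cluster. Their Gram matrix for $[\cdot,\cdot]$ is singular. It has unit diagonal, and its other entries are the numbers $[a_\tau,a_\sigma]$ given by the edges. By genericity, it stays singular when the $a_\tau$ move freely. Suppose that the graph formed by these edges had a proper coloring with $d+1$ colors. Move each $a_\tau$ to the vertex of a regular simplex of $\Hy^d$ indicated by its color. All off-diagonal entries become one number $c>1$, and the determinant becomes $(1-c)^{d+1}(1+(d+1)c)\ne0$, a contradiction.

The graph therefore has a subgraph of minimum degree at least $d+1$. It has at most $\binom{d+2}2$ edges, so it is complete on $d+2$ vertices, and distinct pairs among our $d+2$ points have distinct edges.

As $d+2\ge4$, any two pairs of points of the cluster lie in a common subset of size $d+2$. Thus all $\binom n2$ edges are distinct, and any two lie in a complete subgraph. They consequently form the complete graph on a set $C$ of $n$ labels, and $C$ is a clique.

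Any three points are the intersection of two subsets of size $d+2$, since $n\ge2d+1$. Their three edges are then the common edges of two complete graphs, so they form a triangle. It follows that the $n-1\ge4$ edges attached to a point $y$ meet pairwise. Hence they are all the edges through one label $\tau(y)\in C$. The map $y\mapsto\tau(y)$ is a bijection onto $C$, and the edge of $\{y,y'\}$ is $\{\tau(y),\tau(y')\}$. So $a_{\tau(y)}\mapsto y$ preserves distances and extends to an isometry $\xi$. The distances determine $C$ and the bijection. They also determine $\xi$, because any $d+1$ of the $a_\tau$ form a basis of $\R^{d+1}$ by genericity.

\textit{Assertion 3.} Choose $d+1$ labels $\tau_i\in C$ and $d+1$ labels $\sigma_j\in C'$. The numbers $[a_{\tau_i},ga_{\sigma_j}]$ determine $g$, and each of them equals $[a_\kappa,ha_{\kappa'}]$ for an admissible triple $(\kappa,h,\kappa')$. The entries of $g$ are thus rational functions, over our countable field, of the points $a_\kappa$ with $\kappa$ in a set $I_0$ of at most $2(d+1)+2(d+1)^2\le m-2$ labels.

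Choose distinct labels $\tau\in C\smallsetminus I_0$ and $\sigma\in C'\smallsetminus I_0$. Then $[a_\tau,ga_\sigma]=[a_{\tau'},ha_{\sigma'}]$ for some labels $\tau',\sigma'$ and some $h\in\Gamma$. After clearing denominators, genericity shows that this equality persists when $a_\tau$ and $a_\sigma$ move and all other points, hence also $g$, stay fixed. As in the first assertion, $g=h$ or $g=h^{-1}$. So $g\in\Gamma$. For all distinct $\tau\in C$ and $\sigma\in C'$, the length of $(\tau,g,\sigma)$ is in $\cD$, and the first assertion shows that this triple is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyp}]
Choose an integer $D>(96\cdot3^dL^2)^2$, and apply Lemma~\ref{lem:forest} to $\Gamma$ to obtain $S$ and a forest. Put $R=10r+\max_{g\in S}\dist(o,go)$. Let the integer $\Pi\ge1$ bound the number of points with mutual distances at least $r$ in a closed ball of radius $R$. Put $N=m\Pi^2$. These parameters determine $I$ and $\cB$. Choose generic points $a_\tau$ as above.

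Let $\beta$ and $\beta'$ be the volumes of balls of radii $\delta$ and $2\delta$. Choose $0<\delta<r/2$ so small that:
\begin{itemize}
\item the closed balls $B(xa_\tau,\delta)$, with $x\in\Gamma$ and $\tau\in I$, are disjoint, and $\beta'\le3^d\beta$;
\item distinct elements of $\cD\cap[0,3R]$ differ by more than $10\delta$;
\item any set of at most $3N$ points and of diameter at most $2R$, whose mutual distances are each within $2\delta$ of a positive element of $\cD$, has an \emph{exact model}: an exact set whose corresponding distances are these elements.
\end{itemize}
The last requirement can be met because only finitely many arrays of elements of $\cD$ are involved, and the set of distance arrays of $n$ points of $\Hy^d$ is closed for each $n$.

\medskip\noindent\textbf{Step 1: the random set.}
Apply Lemma~\ref{lem:hide} to the forest, with $V=\Gamma$. Let $\xi$ be an independent random isometry, distributed according to normalized Haar measure on a Borel fundamental domain for $\Gamma\backslash G$. Define
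\[
Z_0(y)=\sum_{x\in\Gamma}\sum_{\tau\in I}X_\tau(x)\,\one\{y\in B(xa_\tau,\delta)\},\qquad Z(y)=Z_0(\xi y).
\]
The moments of order $q$ of $Z_0$ are $\Gamma$-invariant. Those of $Z$ are their averages over $\Gamma\backslash G$ for the right-invariant probability measure, so they are $G$-invariant. Thus $Z$ is $q$-stationary. A fixed point lies on the boundary of a ball with probability zero, so $\rho_Z$ is continuous.

If $X_\tau(x)=X_\sigma(xg)=1$, then $(\tau,g,\sigma)$ is admissible. Hence $\rho_Z(y,y')=0$ unless $\dist(y,y')$ is within $2\delta$ of $\cD$. Let $\cT$ be the set of numbers within $2\delta$ of the length of a bond, and put
\[
\Phi(\rho)=\int_{\{y:\ \dist(o,y)\in\cT\}}\rho(o,y)\,{\rm d}y.
\]
Let $1/\lambda$ be the volume of $\Gamma\backslash\Hy^d$, on which $\xi o$ is uniformly distributed. By \eqref{counts},
\[
\rho_Z(o,o)=\lambda\beta N,\qquad
\Phi(\rho_Z)\ge\lambda\beta^2\sum_{(\tau,g,\sigma)\in\cB}\E\big(X_\tau(e)X_\sigma(g)\big)\ge\lambda\beta^2N(N-1)\frac D{16}.
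\]
Therefore
\begin{equation}\label{lowerH}
\Phi(\rho_Z)\ge\frac{\beta ND}{32}\,\rho_Z(o,o)>0.
\end{equation}

\medskip\noindent\textbf{Step 2: the support of a stationary field.}
Suppose that $Y\ge0$ is jointly measurable and stationary, and satisfies \eqref{factor}. Let $W$ be the closed support of the stationary random measure $Y(y)\,{\rm d}y$. The pairs whose distance is not within $2\delta$ of $\cD$ form an open set on which $\rho_Y=0$. Almost surely, $W$ contains no such pair.

The relations $\dist\le2\delta$ and $\dist\le3r$ are then equivalence relations on $W$. Call their classes \emph{grains} and \emph{clusters}. A grain has volume at most $\beta'$. For two grains within distance $2R$, the element of $\cD$ nearest to the distance between two representative points does not depend on the representatives. We form exact models by taking one point in each grain concerned.

A cluster $c$ has $n(c)\le N$ grains, since otherwise a model of $N+1$ of them would contradict Lemma~\ref{lem:rigid}. Call $c$ \emph{large} if $n(c)\ge m$. Its model then determines a clique $C(c)$ and, by Lemma~\ref{lem:decode}, a record. Write $c\sim c'$ if some point of $c$ and some point of $c'$ have their distance in $\cT$. In that case $c\ne c'$ and $c\cup c'$ has diameter at most $R$. So every cluster has at most $\Pi$ neighbors.

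Let $c\sim c'$ both be large. Lemma~\ref{lem:rigid}, applied to a model of $c\cup c'$, provides an element $g=g(c,c')\in\Gamma$. It does not depend on the model, since all models are congruent, and $g(c',c)=g^{-1}$. Some triple $(\tau,g,\sigma)$ with $\tau\in C(c)$ and $\sigma\in C(c')$ has the length of a bond. By the first assertion of the lemma, it is a bond. Thus $g$ is a port of $C(c)$. By admissibility, every $\tau\in C(c)$ is $g$-linked to every $\sigma\in C(c')$ with $\sigma\ne\tau$.

Furthermore, the map $c'\mapsto g(c,c')$ is injective on the large neighbors of $c$. Indeed, if $g(c,c')=g(c,c'')$, then $c'$ and $c''$ are described by the same isometry in a model of $c\cup c'\cup c''$. Their points are less than $2r$ apart in that model, so $c'=c''$.

A large cluster therefore has at most $D$ large neighbors. For large neighbors, write $c\to c'$ if the record of $c$ points along $g(c,c')$. Each $c$ has at most one such target. By Lemma~\ref{lem:decode}, any two large neighbors satisfy $c\to c'$ or $c'\to c$. All these notions commute with isometries.

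\medskip\noindent\textbf{Step 3: mass transport.}
Put $w(c)=\int_cY(y)\,{\rm d}y$ and $v(c)=\int_cY(y)^2\,{\rm d}y$, so that $w(c)^2\le n(c)\,\beta'\,v(c)$. For $c\sim c'$, define
\[
\varphi(c,c')=\frac{\beta'v(c)}2\Big(N\sqrt D\,\one\{c\to c'\}+\frac N{\sqrt D}\,\one\{c,c'\text{ large}\}+\sqrt{mN}\Big).
\]
If one of the clusters is not large, then $w(c)w(c')\le\beta'\sqrt{mN}\sqrt{v(c)v(c')}$. If both are large, then $w(c)w(c')\le\beta'N\sqrt{v(c)v(c')}$ and one points to the other. As in Step 3 of the proof of Theorem~\ref{thm:group}, and since $\Pi\sqrt{mN}=N$, we obtain
\begin{equation}\label{local}
w(c)\,w(c')\le\varphi(c,c')+\varphi(c',c),\qquad
\sum_{c'\sim c}\varphi(c,c')\le\frac32\,\beta'N\sqrt D\,v(c).
\end{equation}

We use the continuous mass transport principle \citep[cf.][]{BS}: if $\mu$ is a locally finite measure on $\Hy^d\times\Hy^d$ that is invariant under the diagonal action, then $\mu(A\times\Hy^d)=\mu(\Hy^d\times A)$ for every ball $A$. Indeed, $G$ is unimodular, so with a suitably normalized Haar measure,
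\[
\vol(A)\,\mu(A\times\Hy^d)=\int_G\mu(A\times\zeta A)\,{\rm d}\zeta=\int_G\mu(\zeta^{-1}A\times A)\,{\rm d}\zeta=\vol(A)\,\mu(\Hy^d\times A).
\]
Locate each cluster at the center of its smallest enclosing ball. For an equivariant quantity $f(c)\ge0$, let $\langle f(c)\rangle$ be the expected sum of $f$ over the clusters located in a fixed ball of unit volume. Moving the mass $Y(y)^2\,{\rm d}y$ to the center of the cluster of $y$ gives $\langle v(c)\rangle=\rho_Y(o,o)$. Doing the same with the mass $Y(y)\big(\int_{\dist(y,y')\in\cT}Y(y')\,{\rm d}y'\big){\rm d}y$ gives the first inequality below. The remaining ones follow from \eqref{local} and the transport $\varphi$ between centers:
\[
\Phi(\rho_Y)\le\Big\langle\sum_{c'\sim c}w(c)\,w(c')\Big\rangle
\le2\,\Big\langle\sum_{c'\sim c}\varphi(c,c')\Big\rangle
\le3\beta'N\sqrt D\,\rho_Y(o,o).
\]
Together with \eqref{factor}, \eqref{lowerH} and $\beta'\le3^d\beta$, this yields $\sqrt D\le96\cdot3^dL^2$, contrary to the choice of $D$.
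\end{proof}

\begin{thebibliography}{99}

\bibitem[Adams(1990)]{Adams}
Adams, S. (1990). Trees and amenable equivalence relations. \emph{Ergodic Theory and Dynamical Systems}, 10, 1--14.

\bibitem[Amir et al.(2023)]{ABGK}
Amir, G., Blachar, G., Gerasimova, M., \& Kozma, G. (2023). Probabilistic laws on infinite groups. arXiv:2304.09144.

\bibitem[Benjamini et al.(1999)]{BLPS}
Benjamini, I., Lyons, R., Peres, Y., \& Schramm, O. (1999). Group-invariant percolation on graphs. \emph{Geometric and Functional Analysis}, 9, 29--66.

\bibitem[Benjamini and Schramm(2001)]{BS}
Benjamini, I., \& Schramm, O. (2001). Percolation in the hyperbolic plane. \emph{Journal of the American Mathematical Society}, 14, 487--507.

\bibitem[Ben-Or et al.(1988)]{BGW}
Ben-Or, M., Goldwasser, S., \& Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{Proceedings of the 20th ACM Symposium on Theory of Computing}, 1--10.

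\bibitem[Borel(1963)]{Borel}
Borel, A. (1963). Compact Clifford--Klein forms of symmetric spaces. \emph{Topology}, 2, 111--122.

\bibitem[Boutin and Kemper(2004)]{BK}
Boutin, M., \& Kemper, G. (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. \emph{Advances in Applied Mathematics}, 32, 709--735.

\bibitem[Chung and Yao(1977)]{CY}
Chung, K. C., \& Yao, T. H. (1977). On lattices admitting unique Lagrange interpolations. \emph{SIAM Journal on Numerical Analysis}, 14, 735--743.

\bibitem[Cornulier et al.(2012)]{CSV}
Cornulier, Y., Stalder, Y., \& Valette, A. (2012). Proper actions of wreath products and generalizations. \emph{Transactions of the American Mathematical Society}, 364, 3159--3184. arXiv:0905.3960.

\bibitem[Day(1961)]{Day}
Day, M. M. (1961). Fixed-point theorems for compact convex sets. \emph{Illinois Journal of Mathematics}, 5, 585--590.

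\bibitem[Emery and Lantu\'ejoul(2026)]{EL}
Emery, X., \& Lantu\'ejoul, C. (2026). On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740.

\bibitem[Galerne and Lachi\`eze-Rey(2015)]{GL}
Galerne, B., \& Lachi\`eze-Rey, R. (2015). Random measurable sets and covariogram realizability problems. \emph{Advances in Applied Probability}, 47, 611--639.

\bibitem[Kesten(1959)]{Kesten}
Kesten, H. (1959). Full Banach mean values on countable groups. \emph{Mathematica Scandinavica}, 7, 146--156.

\bibitem[Kuna et al.(2011)]{KLS}
Kuna, T., Lebowitz, J. L., \& Speer, E. R. (2011). Necessary and sufficient conditions for realizability of point processes. \emph{Annals of Applied Probability}, 21, 1253--1281.

\bibitem[Lachi\`eze-Rey and Molchanov(2015)]{LM}
Lachi\`eze-Rey, R., \& Molchanov, I. (2015). Regularity conditions in the realisability problem with applications to point processes and random closed sets. \emph{Annals of Applied Probability}, 25, 116--149.

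\bibitem[McMillan(1955)]{McM}
McMillan, B. (1955). History of a problem. \emph{Journal of the Society for Industrial and Applied Mathematics}, 3, 119--128.

\bibitem[Pak and Smirnova-Nagnibeda(2000)]{PSN}
Pak, I., \& Smirnova-Nagnibeda, T. (2000). On non-uniqueness of percolation on nonamenable Cayley graphs. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 330, 495--500.

\bibitem[Shamir(1979)]{Shamir}
Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM}, 22, 612--613.

\bibitem[Shepp(1967)]{Shepp}
Shepp, L. A. (1967). Covariances of unit processes. \emph{Proceedings of the Working Conference on Stochastic Processes}, Santa Barbara, 205--218.

\bibitem[Tointon(2020)]{Tointon}
Tointon, M. C. H. (2020). Commuting probabilities of infinite groups. \emph{Journal of the London Mathematical Society}, 101, 1280--1297.

\end{thebibliography}

\end{document}
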